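\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\phat}{\widehat p}

\begin{document}

\begin{center}
\textbf{\large Balanced Designs for AI Judges: Selection Dominance with Unequal Items and Memory of Any Order}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
A language model that rates a batch of items is influenced by its own earlier ratings. Under a first-order Markov generalized linear mixed model (GLMM), Li and Ding showed that a Williams square selects the best item more often than random shuffling. Their theorem needs all items to be nearly tied, and assumes that self-effects exceed cross-effects. We show that the last assumption always holds, and that for nearly tied items every Latin square is asymptotically optimal among randomized block designs, whatever the judge's memory. For unequal items the comparison can reverse: the design variance of the standard Williams square grows linearly with the number of items. Our main result repairs this at no extra cost. We construct Latin squares that, for a Markov GLMM of any order and all sufficiently large pools, remove a fixed fraction of the shuffle's design variance for every vector of qualities and every pair of items. They therefore improve selection whenever the leaders are close, regardless of the other items. We also extend the bias expansion for group comparison to any memory order, with a smaller remainder.
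\end{abstract}

\section{Introduction}

Large language models are often asked to rate a list of proposals, answers or scientific findings within one prompt. Their verdicts depend on presentation order \citep{zheng,wang}, so evaluators repeat the query under several orders and average. Two questions follow. Do the averages rank the items correctly? And can a planned set of orders do better than independent shuffles?

\citet{liding} gave a statistical framework for both. They approximate the judge by a Markov GLMM and develop the theory for memory of order one. They prove that averaging finds the best item under a separation condition. Their main design result, Theorem~1 of their paper, states that a randomized Williams square \citep{williams} has a larger limiting probability of correct selection than the shuffle. That theorem has three restrictions. It needs first-order memory, although two of their three fitted judges have order three. It assumes that an item's win rate responds more to its own quality than to another item's. Most importantly, it requires \emph{every} item to lie within $O(N^{-1/2})$ of a common quality, where $N$ is the number of batches. A typical pool has a few close leaders and many weaker items. Li and Ding expect the variance advantage to persist beyond small gaps, and they leave optimal design under higher-order memory open.

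Two later studies examine balance without a sequential model. \citet{yuan} characterize the order effects that various balanced designs remove. They also observe that the standard Williams square concentrates its distance-two differences on $\pm1$, and offer this as a post hoc explanation of some of their experiments. \citet{fitas} proves that every randomized Latin square on $V\ge4$ items has, for some response function, at least $V(V-2)/(V^2-3V+1)>1$ times the variance of $V$ independent orders. He also shows that adjacency balance can worsen this worst case. A general dominance theorem must therefore use the structure of the judge.

We remove all three restrictions. An exchange argument shows that neither the separation condition nor the self-effect condition is needed, for arbitrary memory. It leads to the exact limiting selection probability of every randomized array (Theorem~\ref{thm:limit}), which contains the theorem of Li and Ding. The restriction to nearly tied pools cannot simply be dropped: the standard Williams square can do almost as badly as guessing among the leaders while the shuffle is almost always right (Theorem~\ref{thm:williams}). Our main result, Theorem~\ref{thm:main}, shows that a different Latin square dominates the shuffle for all qualities at once, provided the pool is large. The square does not depend on the judge or on the qualities.

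The construction is related to Vatican designs, which balance carryover at every distance \citep[see][]{ollis}. Because the judge is nonlinear, we must also keep pairs of predecessors from recurring. The square then removes the main effects of predecessors and leaves their interactions at the level of independent sampling. This is the mechanism that \citet{stein} found for Latin hypercube sampling.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:rank} treats ranking, Section~\ref{sec:group} treats group comparison, and Section~\ref{sec:disc} discusses scope. All proofs are in the Supplementary Material.

\section{A Working Model of Sequential Judges}
\label{sec:model}

There are $V$ items with qualities $\bm\theta\in\mathbb R^V$. Batch $t$ shows them in an order $\pi_t$, with item $\pi_t(j)$ in slot $j$. The batch has a random effect $u_t$, and these effects are i.i.d. Given the orders, batches are independent, and the binary rating in slot $j$ satisfies
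\[
\Pr(Y_{tj}=1\mid \pi_t,u_t,Y_{t1},\dots,Y_{t,j-1})=\sigma(\theta_{\pi_t(j)}+C_{tj}),
\qquad \sigma(z)=(1+e^{-z})^{-1}.
\]
We use two levels of generality for the context $C_{tj}$.

\begin{assumption}[Arbitrary memory]\label{as:gen}
$C_{tj}$ is a fixed measurable real function of $(j,u_t,Y_{t1},\dots,Y_{t,j-1})$.
\end{assumption}

\begin{assumption}[Markov GLMM]\label{as:glmm}
For some $K\ge1$,
\[
C_{tj}=\sum_{h=1}^K\beta_hY_{t,j-h}+\gamma\one_{\{j=1\}}+u_t,\qquad u_t\sim\mathcal N(0,\sigma_b^2),\quad\sigma_b\ge0,
\]
where $Y_{tj}=0$ for $j\le0$.
\end{assumption}

Assumption~\ref{as:glmm} is the model class of Li and Ding, whose design theory takes $K=1$. It is a special case of Assumption~\ref{as:gen}. Under it, ``the judge'' means $(K,\bm\beta,\gamma,\sigma_b)$.

\begin{assumption}[Block design]\label{as:des}
The orders form i.i.d.\ blocks of $B$ batches, drawn independently of the judge's randomness. Each single order is uniformly distributed, and $N$ is a multiple of $B$.
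\end{assumption}

The main examples are \emph{array designs}. One fixes $B$ orderings of $V$ symbols and, in each block, assigns items to symbols uniformly at random. The random shuffle $\D_R$ has $B=1$. An array is \emph{position balanced} if each symbol occupies each slot equally often, as in a Latin square.

Write $X_v$ for the rating of item $v$ in one batch, $M_v(\pi)=\E[X_v\mid\pi]$, and $F_v=\E X_v$. The naive estimator $\phat_v$ averages the $N$ ratings of $v$. The selected item $\hat v$ maximizes $\phat_v$, with ties broken arbitrarily. As in Li and Ding, conditioning on the orders gives
\begin{equation}\label{eq:var}
N\Var_{\D}(\phat_a-\phat_b)=\tau^2+\nu_{\D},
\end{equation}
where
\[
\tau^2=\E\Var(X_a-X_b\mid\pi),\qquad
\nu_{\D}=\frac1B\Var\Big[\sum_{t=1}^B\{M_a(\pi_t)-M_b(\pi_t)\}\Big].
\]
Both terms depend on $\bm\theta$ and on the pair $(a,b)$. Only the \emph{design variance} $\nu_\D$ depends on the design. We abbreviate $\nu_{\D_R}$ to $\nu_R$, and likewise for other designs.

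\section{Task 1: Leaderboard Ranking}
\label{sec:rank}

\subsection{The naive estimator under arbitrary memory}

We first show that averaging never misorders two items in expectation, however close they are.

\begin{proposition}\label{prop:order}
Under Assumptions~\ref{as:gen} and~\ref{as:des}, $F_a-F_b$ has the sign of $\theta_a-\theta_b$. If item $1$ is the unique best item, then
\[
\Pr\nolimits_\D(\hat v\ne1)\le\sum_{k\ge2}\exp\{-N(F_1-F_k)^2/(2B)\}\longrightarrow0 .
\]
\end{proposition}

To compare designs, we let the leaders approach one another. Fix a \emph{baseline} $\bm\theta^*$ whose maximum $\theta_*$ is attained exactly by items $1,\dots,r$, where $2\le r\le V$. The other qualities are arbitrary. With $V$ fixed and $N\to\infty$, let
\begin{equation}\label{eq:local}
\bm\theta=\bm\theta^*+\frac{\bm t+o(1)}{\sqrt N},\qquad d_k:=t_1-t_k>0\quad(k=2,\dots,r).
\end{equation}
Li and Ding treat the \emph{flat} baseline $r=V$. Let $Z_2,\dots,Z_r$ be jointly normal with mean zero, variance one and all correlations $1/2$, and put
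\[
\Psi(x)=\Pr(Z_k<xd_k\text{ for }k=2,\dots,r).
\]
This function increases strictly from $\Psi(0)=1/r$ to $1$.

\begin{theorem}[Limiting selection probability]\label{thm:limit}
Let Assumptions~\ref{as:gen} and~\ref{as:des} and \eqref{eq:local} hold. Suppose the law of a block is unchanged by relabeling items $1,\dots,r$, as it is for every array design.
\begin{enumerate}
\item[(i)] There is a constant $g\in(0,2]$, depending only on the judge and $\bm\theta^*$, such that $\sqrt N\,\E[\phat_1-\phat_k]\to g\,d_k$ for $k=2,\dots,r$.
\item[(ii)] With $\tau^2$ and $\nu_\D$ evaluated at $\bm\theta^*$ for the pair $(1,2)$,
\begin{equation}\label{eq:pcs}
\lim_{N\to\infty}\Pr\nolimits_\D(\hat v=1)=\Psi\Big(\frac{g}{\sqrt{\tau^2+\nu_\D}}\Big)\le\Psi\Big(\frac g\tau\Big).
\end{equation}
Equality holds if and only if $\nu_\D=0$.
\end{enumerate}
\end{theorem}

At a flat baseline, $g$ is the quantity $g_{\rm self}-g_{\rm cross}$ whose positivity Li and Ding assume. There the optimal arrays can be described exactly.

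\begin{corollary}\label{cor:flat}
Let $r=V$, let $p_j$ be the expected rating in slot $j$ at the baseline, and let $\bar p$ be the mean of the $p_j$. Under Assumption~\ref{as:gen}, every position-balanced array attains the bound in \eqref{eq:pcs}. The shuffle has $\nu_R=2\sum_j(p_j-\bar p)^2/(V-1)$, so it is strictly worse unless $p_j$ is constant. Conversely, an array that attains the bound for every first-order Markov GLMM is position balanced.
\end{corollary}

Thus carryover balance plays no part at a flat baseline, at any memory depth. It matters only when the items differ.

\subsection{The Williams square with unequal items}

Let $x_1,\dots,x_V$ be an enumeration of $\Z_V$. It generates a \emph{cyclic square}, with rows $(x_1+y,\dots,x_V+y)$ for $y\in\Z_V$. For even $V$, the standard Williams design $\D_W$ is generated by $0,1,-1,2,-2,\dots,V/2$. In this square an item has the same item two slots before it in about half of the rows. Even a first-order judge transmits that item's influence through the intermediate rating, and the influence accumulates over the block.

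\begin{theorem}[Reversal of the Williams advantage]\label{thm:williams}
Let Assumption~\ref{as:glmm} hold with $K=1$ and $\beta_1\ne0$, and fix $H>0$. There are $c_1,c_2>0$ such that, for all sufficiently large even $V$, all $\bm\theta\in[-H,H]^V$ and all $a\ne b$,
\[
\nu_W\ge c_1Vs^2,\qquad \nu_R\le c_2\,(s^2+1/V),
\]
where $s^2$ is the empirical variance of $\sigma(\theta_w)$ over $w\notin\{a,b\}$.
\end{theorem}

The shuffle therefore wins once $s$ exceeds a constant multiple of $1/V$. For this square, the neighborhood of equal qualities in Proposition~2 of Li and Ding has radius $O(1/V)$.

The loss can be large. Fix $r$, $\theta_*$ and the gaps $d_k$, and take baselines with $V\to\infty$ and $s$ bounded below. By \eqref{eq:pcs}, the limiting selection probability under $\D_W$ tends to $1/r$. For the shuffle, $\tau^2+\nu_R=\Var(X_1-X_2)\le1$, and $g\ge g_0>0$ uniformly in $V$ by \eqref{eq:g0} below. Its limit is at least $\Psi(g_0)$, which is close to one when the gaps are large.

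\subsection{A Latin square that dominates for all qualities}

For a cyclic square and $1\le h<V$, read slot indices modulo $V$ and define
\[
\xi_j(h)=x_{j-h}-x_j,\qquad n_h(d)=\#\{j:\xi_j(h)=d\},\qquad \|n_h\|^2=\sum_dn_h(d)^2 .
\]
When symbol $y$ is in slot $j$, the symbol $h$ slots before it, counted cyclically, is $y+\xi_j(h)$. Call a sequence of cyclic squares with $V\to\infty$ \emph{lag balanced} if it has the following two properties.
\begin{enumerate}
\item[(L1)] There are $\eta_V\to0$ with $\|n_h\|^2\le V(1+\eta_Vh^8)$ for all $1\le h<V$.
\item[(L2)] For each fixed $m$, only $o(V)$ pairs $j\ne j'$ are such that $\{\xi_j(h):h\le m\}$ and $\{\xi_{j'}(h):h\le m\}$ share two or more elements.
\end{enumerate}
The first says that, at each fixed lag, an item follows almost every other item exactly once. The second says that it rarely has the same two recent predecessors in different rows. The standard Williams square violates (L1), since $\|n_2\|^2\sim V^2/2$.

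\begin{proposition}\label{prop:exist}
There is a lag-balanced sequence containing a square of every order. Along the primes one may take $(x_1,\dots,x_V)=(\zeta,\zeta^2,\dots,\zeta^{V-1},0)$, where $\zeta$ is any primitive root modulo $V$ outside an explicit set of at most $2V^{5/6}$ residues.
\end{proposition}

The prime case uses the exponential sequence of Welch's construction of Costas arrays \citep[see][]{golomb}. Let $\D_L$ be the array design given by any lag-balanced sequence. Like $\D_W$, it has $B=V$.

\begin{theorem}[Dominance for all qualities and any memory order]\label{thm:main}
Let Assumption~\ref{as:glmm} hold. There are $c>0$, depending only on the judge, and $V_0$, depending only on the judge and the sequence of squares, such that the following hold for $V\ge V_0$.
\begin{enumerate}
\item[(i)] For every $\bm\theta\in\mathbb R^V$ and every pair $a\ne b$,
\[
\nu_L\le(1-c)\,\nu_R .
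\]
Hence $\Var_{\D_R}(\phat_a-\phat_b)-\Var_{\D_L}(\phat_a-\phat_b)\ge c\,\nu_R/N$ for every multiple $N$ of $V$.
\item[(ii)] If $\bm\beta\ne\bm0$ and the qualities are not all equal, then $\nu_R>0$ for every pair.
\item[(iii)] Under \eqref{eq:local}, at every baseline where the pair $(1,2)$ has $\nu_R>0$,
\[
\lim_{N\to\infty}\big[\Pr\nolimits_{\D_L}(\hat v=1)-\Pr\nolimits_{\D_R}(\hat v=1)\big]>0 .
\]
\end{enumerate}
\end{theorem}

The condition in (iii) is necessary, because the shuffle attains the bound in \eqref{eq:pcs} when $\nu_R=0$. So $\D_L$ improves on the shuffle whenever any design covered by Theorem~\ref{thm:limit} does. The constants do not depend on $\bm\theta$. In particular, the theorem covers pools with a single outlier and pools with items that are almost always accepted or rejected.

\subsection{Attaining the bound}

It remains to ask whether all of the design variance can be removed at every baseline. The array of all $V!$ orders does so. The next result shows that no small array does, but that a short pilot suffices.

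The two-stage procedure is as follows. Run $\lceil\sqrt N\rceil$ shuffled batches, and call an item a contender if its average is within $N^{-1/8}$ of the largest. Spend the remaining budget on blocks with one batch per contender. Each block starts from a uniform order and shifts the contenders cyclically through the slots they occupy, leaving the other items in place. Select by the averages over the complete second-stage blocks.

\begin{proposition}\label{prop:attain}
\textnormal{(i)} An array that attains the bound in \eqref{eq:pcs} for every first-order Markov GLMM and every baseline with $r=2$ has $B\ge2^{V-1}$ rows.

\textnormal{(ii)} Under Assumption~\ref{as:gen} and \eqref{eq:local}, the two-stage procedure has limiting selection probability $\Psi(g/\tau)$, for every $V$ and every baseline.
\end{proposition}

Part (i) is proved by showing that the rows form a min-wise independent family. The final count is the one used for such families by \citet{broder}.

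\section{Task 2: Group-Level Inference}
\label{sec:group}

The same tools sharpen the second theorem of Li and Ding. Partition the items into nonempty groups $\mathcal A$ and $\mathcal B$, and let $\widehat\Delta$ be the difference between the group means of $\phat_v$. Put $\mu=V^{-1}\sum_v\theta_v$, $\varrho=\max_v|\theta_v-\mu|$, and
\[
D_k=\frac1{|\mathcal A|}\sum_{v\in\mathcal A}(\theta_v-\mu)^k-\frac1{|\mathcal B|}\sum_{v\in\mathcal B}(\theta_v-\mu)^k .
\]
The target is $\delta=D_1$.

\begin{theorem}\label{thm:group}
Let Assumptions~\ref{as:glmm} and~\ref{as:des} hold, with $V\ge4$. There are functions $g_1,g_2,g_3$, depending only on the judge and $V$, such that as $N\to\infty$,
\[
\widehat\Delta\xrightarrow{p}g_1(\mu)\,\delta+\tfrac12g_2(\mu)D_2+\tfrac16g_3(\mu)D_3+O(\varrho^4+|\delta|\varrho^2).
\]
The implied constant depends only on the judge. Moreover, $g_1>0$ and the zeros of $g_2$ are isolated.
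\end{theorem}

The expansion of Li and Ding, for $K=1$, uses different coefficients and has an additional remainder of order $|\beta_1|(|\delta|+\varrho^2)/V$. At fixed $V$ this has the same order as the leading terms, so their inconsistency result has to assume a nonzero limit. Theorem~\ref{thm:group} supplies that fact. Take $\theta_v=\mu+\epsilon t_v$, where $\bm t$ has mean zero in each group and unequal group variances. For every $\mu$ outside a discrete set, the limit is nonzero for all sufficiently small $\epsilon\ne0$, although $\delta=0$.

\section{Discussion and Practical Guidelines}
\label{sec:disc}

Averaging ranks individual items correctly under any form of memory allowed by Assumption~\ref{as:gen}. When all items are close, any Latin square removes the design variance. For a large pool of unequal items, the choice of square matters, and balance at lag one is not enough even for a first-order judge. Lag-balanced squares are safe in that setting. If a pilot is available, rotating the contenders attains the bound at every pool size.

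These results have limits. We have not computed $c$ or $V_0$, so Theorem~\ref{thm:main} certifies nothing about a particular small pool, and we report no experiments. The gains concern only the design term in \eqref{eq:var}, which may be small next to $\tau^2$. The bound in \eqref{eq:pcs} applies to the naive estimator with uniformly distributed orders; other estimators or nonuniform orders may exceed it. Finally, Theorem~\ref{thm:williams} concerns the standard Williams square, not every square balanced at lag one. Whether a dominating Latin square exists for every $V$ remains open.

\clearpage
\section*{Supplementary Material}
\appendix

\noindent\textbf{Summary.} Section~\ref{app:rank} proves the ranking results in the order stated, and Section~\ref{app:group} proves Theorem~\ref{thm:group}. Constants in $\lesssim$ and $\gtrsim$ depend only on the judge unless we say otherwise. Empirical variances use the number of terms as divisor.

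\section{Proofs for Section~\ref{sec:rank}}
\label{app:rank}

\subsection{The exchange identity and its consequences}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Let $C_{(v)}$ be the context in which item $v$ is rated. Fix $u$, and record the order together with the ratings up to the later of the slots of $a$ and $b$. Exchange $a$ and $b$ in the order, keeping the rating in every recorded slot. This maps the records with $(X_a,X_b)=(0,1)$ bijectively to those with $(X_a,X_b)=(1,0)$. It changes no context in the record, and the two orders are equally likely. The probability of the record is therefore multiplied by
\[
\frac{\sigma(\theta_a+C_{(b)})}{\sigma(\theta_b+C_{(b)})}\cdot
\frac{1-\sigma(\theta_b+C_{(a)})}{1-\sigma(\theta_a+C_{(a)})}
=\exp\int_{\theta_b}^{\theta_a}\chi(z)\,dz,
\]
where $\chi(z)=1-\sigma(z+C_{(b)})+\sigma(z+C_{(a)})\in(0,2)$. Since $F_a-F_b$ is the difference between the probabilities of the two events,
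\begin{equation}\label{eq:exchange}
F_a-F_b=\E\Big[\one_{\{X_a=0,X_b=1\}}\Big(\exp\int_{\theta_b}^{\theta_a}\chi(z)\,dz-1\Big)\Big].
\end{equation}
Every rating pattern has positive probability, which gives the sign. The error bound follows from Hoeffding's inequality for the $N/B$ block averages of $X_1-X_k$ and a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Dominated convergence in \eqref{eq:exchange} gives (i), with
\[
g=\E_{\bm\theta^*}\big[\one_{\{X_a=0,X_b=1\}}\chi(\theta_*)\big]\in(0,2].
\]
By symmetry this is the same for every pair of leaders. Under Assumption~\ref{as:glmm}, every context is within $\kappa=\|\bm\beta\|_1+|\gamma|$ of $u$, so
\begin{equation}\label{eq:g0}
g\ge g_0:=\E\big[\sigma(\theta_*+u-\kappa)^2\,\sigma(-\theta_*-u-\kappa)\big]>0 .
\end{equation}

For (ii), the moments of a block are continuous in $\bm\theta$. By Proposition~\ref{prop:order} at $\bm\theta^*$, item $1$ beats every item $k>r$ with probability tending to one. Block averages are bounded and i.i.d.\ for each $N$. The Lindeberg--Feller theorem therefore shows that $\sqrt N(\phat_1-\phat_k)_{k=2}^r$ has a normal limit. Its means are $gd_k$ and, by \eqref{eq:var}, its variances are $\tau^2+\nu_\D$. Here $\tau^2>0$ because all rating patterns are possible. The leaders are exchangeable at $\bm\theta^*$, so all correlations equal $1/2$. The limit is nondegenerate, ties have vanishing probability, and \eqref{eq:pcs} follows.
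\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
At a flat baseline $M_v(\pi)=p_{\pi^{-1}(v)}$. Position balance makes the block totals of $M_1$ and $M_2$ equal. Under the shuffle, the slots of these items form a uniform pair of distinct slots, which gives the formula for $\nu_R$.

Conversely, if $\nu_\D=0$, the block total of $M_1-M_2$ equals its mean, zero, for every assignment. So $\sum_jk_{yj}p_j$ is the same for all symbols $y$, where $k_{yj}$ counts the rows with $y$ in slot $j$. Take $\gamma=\sigma_b=0$. Then $p_j=\sigma(\theta_*)(1+A+\dots+A^{j-1})$, where $A=\sigma(\theta_*+\beta_1)-\sigma(\theta_*)$ ranges over an interval. These polynomials are linearly independent. Hence $k_{yj}$ does not depend on $y$, and it equals $B/V$.
\end{proof}

\subsection{Preliminaries: decay of influence and a variance inequality}

Under Assumption~\ref{as:glmm}, let $G_j(z_0;z_1,\dots,z_{j-1})$ be the expected rating in slot $j$ when the item $h$ slots earlier has quality $z_h$. Let $\partial_h=\sigma'(z_h)^{-1}\partial/\partial z_h$ denote the derivative with respect to $\sigma(z_h)$. Working on this scale makes the bounds uniform over all real qualities.

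\begin{lemma}\label{lem:decay}
There is $\rho\in(0,1)$, depending only on the judge, with the following properties.
\begin{enumerate}
\item[(a)] $|\partial_hG_j|\lesssim\sigma'(z_0)\rho^h$ for $1\le h<j$.
\item[(b)] $|\partial_h(G_j-G_{m+1})|\lesssim\sigma'(z_0)\rho^{\max(h,m)}$ for $1\le h<j$ and $1\le m<j$.
\item[(c)] If $h_0$ is the smallest lag with $\beta_{h_0}\ne0$, then $\operatorname{sign}(\beta_{h_0})\,\partial_{h_0}G_j\gtrsim\sigma'(z_0)$ for $j>h_0$. If $K=1$ and $\beta_1\ne0$, then $\partial_2G_j\gtrsim\sigma'(z_0)\sigma'(z_1)$ for $j\ge3$.
\item[(d)] A partial derivative of $G_j$ in the variables $z_i$, of order at most four and with largest index $h$, is $\lesssim\rho^h$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $u$, the last $K$ ratings form a Markov chain on $\{0,1\}^K$. Let $P(z)$ be its transition matrix for an item of quality $z$, and put $\psi(y)=\sigma(z_0+u+\bm\beta^\top y)$. For $j\ge2$,
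\begin{equation}\label{eq:product}
G_j=\E_u\big[\{P(z_{j-1}+\gamma)P(z_{j-2})\cdots P(z_1)\psi\}(\bm0)\big].
\end{equation}
Acceptance probabilities from two states differ by at most $x=\tanh(\|\bm\beta\|_1/4)<1$. Two copies of the chain can thus be coupled to agree after $K$ steps with probability at least $(1-x)^K$. Write $\osc f=\max f-\min f$. It follows that any product of $n$ transition matrices multiplies $\osc f$ by a factor $\lesssim\rho^n$, for some $\rho<1$, uniformly in $u$ and the qualities.

For $i\ge1$, the derivative $(P^{(i)}(z)f)(y)$ equals $\sigma^{(i)}(z+u+\bm\beta^\top y)$ times a difference of two values of $f$. In (d), the matrices at lags up to $h$ include at most four differentiated ones, and the others form at most four runs. This proves (d).

Next, $|(\log\sigma')'|\le1$ gives
\begin{equation}\label{eq:ratio}
e^{-|y|}\le\sigma'(z+y)/\sigma'(z)\le e^{|y|}\qquad(y,z\in\mathbb R).
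\end{equation}
So $\osc\psi\lesssim e^{|u|}\sigma'(z_0)$, and applying $\partial_h$ to its matrix costs a factor $\lesssim e^{|u|}$. Since $\E e^{2|u|}<\infty$, (a) follows.

Part (b) follows from (a) when $h\ge m$. For $h<m$, the integrands of $G_j$ and $G_{m+1}$ are both averages of the entries of $P(z_{m-1})\cdots P(z_1)\psi$, with weights free of $z_h$. The $\partial_h$-derivative of this vector has oscillation $\lesssim e^{2|u|}\sigma'(z_0)\rho^m$, which proves (b).

For (c), differentiate the probability of the rating in slot $j-h$ to get
\[
\partial G_j/\partial z_h=\E[\sigma'(z_h+C_{j-h})\,\Gamma].
\]
Here $\Gamma$ is the change in $\E[Y_j\mid u,Y_1,\dots,Y_{j-h}]$ when $Y_{j-h}$ moves from $0$ to $1$. For $h=h_0$, the law of the intermediate ratings is unaffected. So $\Gamma$ is an average of terms $\sigma(z_0+y+\beta_{h_0})-\sigma(z_0+y)$ with $|y|\le|u|+\|\bm\beta\|_1$. For $K=1$ and $h=2$,
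\[
\Gamma=\prod_{i=0}^1\{\sigma(z_i+u+\beta_1)-\sigma(z_i+u)\}>0 .
\]
In both cases the lower bound in \eqref{eq:ratio} completes the proof.
\end{proof}

\begin{lemma}\label{lem:poincare}
Place $n\ge2$ numbers from $(0,1)$, with empirical variance $s^2$, in uniformly random order into the arguments of a differentiable function $\Phi$ on $(0,1)^n$. If the $i$th partial derivative is bounded in absolute value by $\ell_i$, then $\Var\Phi\le2s^2\sum_i\ell_i^2$.
\end{lemma}

\begin{proof}
The spectral gap of random transpositions \citep{ds} gives
\[
\Var\Phi\le\frac1{2n}\sum_{i<k}\E(\Phi-\Phi^{ik})^2,
\]
where $\Phi^{ik}$ has arguments $i$ and $k$ exchanged. Each summand is at most $(\ell_i+\ell_k)^2\,2ns^2/(n-1)$. Finally, $\sum_{i<k}(\ell_i+\ell_k)^2\le2(n-1)\sum_i\ell_i^2$.
\end{proof}

From now on $q_w=\sigma(\theta_w)$. In a cyclic square, $y_v$ is the symbol of item $v$ and $W_y$ is the item with symbol $y$. Translating all symbols only permutes the rows. Conditioning on a single $y_v$ therefore does not change the law of any block total.

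\subsection{Proof of Theorem~\ref{thm:williams}}

Here constants may also depend on $H$. Condition on $y_a=0$. Let $T_v$ be the block total of $M_v$, and let $T=T_a-T_b$. By Lemma~\ref{lem:decay}(a), the derivative of $T_v$ in the value $q$ placed at symbol $d\ne y_v$ is $\lesssim\ell(d-y_v)$ in absolute value, where
\[
\ell(d)=\sum_h\rho^hn_h(d),\qquad\sum_d\ell(d)\lesssim V .
\]
The generator has $x_{2i}=i$ and $x_{2i+1}=-i$. Consider the row with $a$ in slot $j$. Symbol $1$ is two slots earlier if $j\ge3$ is odd, one slot earlier if $j=V$, and later otherwise. By Lemma~\ref{lem:decay}(a) and (c), the derivative of $T_a$ in the value at symbol $1$ is at least $c'V-O(1)$ for some $c'>0$.

Take $w,w'\notin\{a,b\}$ with $q_w>q_{w'}$. Exchanging these items maps the law of the assignment given $W_1=w$ to its law given $W_1=w'$. Given $W_1=w$, each of $y_{w'}$, $1-y_b$ and $y_{w'}-y_b$ takes any particular value with probability $O(1/V)$. The expectation of $\ell$ at each of them is therefore $O(1)$. Hence
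\[
\E[T\mid W_1=w]-\E[T\mid W_1=w']\ge(c'V-O(1))(q_w-q_{w'}).
\]
The variance of a variable is half the mean squared difference of two independent copies. So for large $V$,
\[
V\nu_W=\Var T\ge\Var\E[T\mid W_1]\gtrsim V^2s^2 .
\]

For the shuffle, let $\bar q$ be the mean of $q_w$ over $w\notin\{a,b\}$. By Lemma~\ref{lem:decay}(a) and Minkowski's inequality, replacing the values of all predecessors by $\bar q$ changes $M_a$ by $\lesssim(s^2+1/V)^{1/2}$ in $L^2$. After this replacement $M_a$ depends only on the slot $j$ of $a$. By the contraction in \eqref{eq:product}, it is within $O(\rho^j)$ of its value at $j=V$, so its variance is $O(1/V)$. The same applies to $M_b$, which gives the bound on $\nu_R$. \qed

\subsection{Proof of Proposition~\ref{prop:exist}}

\emph{Prime orders.} For $h<j<V$, the values $\xi_j(h)=\zeta^j(\zeta^{-h}-1)$ are distinct. Only $h+1$ slots remain. Thus $n_h(d)\le h+2$ and $\|n_h\|^2\le V+8h^2$, which gives (L1).

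Suppose that the sets in (L2) share two elements, for distinct $j,j'$ strictly between $m$ and $V$. Then $\xi_j(h)=\xi_{j'}(l)$ and $\xi_j(h')=\xi_{j'}(l')$, where $\{h,l'\}$ and $\{h',l\}$ are disjoint. So $\zeta^{-1}$ is a root of
\[
(1-z^h)(1-z^{l'})-(1-z^{h'})(1-z^l).
\]
This polynomial is nonzero modulo an odd prime, since its lowest term has coefficient $\pm1$ or $\pm2$. Exclude every $\zeta$ whose inverse is such a root with $h,h',l,l'\le V^{1/6}$. This excludes at most $2V^{5/6}$ residues, fewer than the number of primitive roots when $V$ is large. For fixed $m$, every pair counted in (L2) then involves one of the $m+1$ remaining slots. There are $O(1)$ such pairs, because $n_h(d)\le h+2$.

\emph{All orders.} We use the following theorem \citep{ps,kahn}. Given an edge size and $\epsilon>0$, there is $\epsilon'>0$ with this property. If a uniform hypergraph with that edge size has all degrees at most $D$ and all pair degrees at most $\epsilon'D$, its edges can be partitioned into at most $(1+\epsilon)D$ matchings.

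Fix $k\ge3$. Call $(y_1,\dots,y_k)\in\Z_V^k$ a path if the differences $y_l-y_i$, $l\ne i$, are nonzero and distinct. There are $(1-o(1))V^k$ paths. To each path attach an edge with three kinds of vertices:
\begin{itemize}
\item the elements $y_i$;
\item the labeled differences $(h,\,y_{i-h}-y_i)$ for $1\le h<i$;
\item the unordered pairs $\{y_l-y_i,\,y_{l'}-y_i\}$ for $l<l'<i$.
\end{itemize}
The edge determines the path. Vertices of the first two kinds have degree at most $kV^{k-1}$. Vertices of the third kind, and all pairs of vertices, lie in $O(V^{k-2})$ edges. The theorem gives a matching of $(1-o(1))V/k$ edges. We may therefore let $k=k(V)\to\infty$ so slowly that $k\le\sqrt V$ and the paths of some matching miss at most $V/k$ elements.

Regard these paths and the missed elements as $J$ \emph{pieces}, so that $\sqrt V\le J\le2V/k$. Concatenate the pieces in uniformly random order to form $x_1,\dots,x_V$. Call $\xi_j(h)$ internal if $x_j$ has at least $h$ predecessors in its own piece, and crossing otherwise. Split $n_h=n_h^{\rm in}+n_h^{\rm cr}$ accordingly. The matching property gives $n_h^{\rm in}\le1$.

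For $h<J$, classify a crossing difference by three numbers in $\{1,\dots,h\}$. These are the cyclic separation of its two pieces, the position of $x_j$ from the start of its piece, and the position of $x_{j-h}$ from the end of its piece. A class contains at most one difference for each of the $J$ places in the concatenation. At most $3J$ ordered pairs of these differences involve a common place. For any other pair, condition on the pieces in three of the four places. At most one of the remaining $J-3$ pieces makes the two differences equal. The expected number of equal pairs in a class is thus at most $3J+J^2/(J-3)\le5J$ for large $V$. By Minkowski's inequality,
\[
\E\|n_h^{\rm cr}\|^2\le5h^6J .
\]
This also holds for $h\ge J$, because $V^2\le J^4$. Hence $\E\sum_hh^{-8}\|n_h^{\rm cr}\|^2\le9J$, and some concatenation has $\|n_h^{\rm cr}\|^2\le18h^8V/k$ for all $h$. Together with $\|n_h^{\rm in}\|\le\sqrt V$, this proves (L1).

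Finally, the vertices of the third kind prevent two slots from sharing two differences that are internal for both. Every pair counted in (L2) therefore has a coincidence involving a crossing difference. There are at most $2\sum_{h,l\le m}\|n_h^{\rm cr}\|\,\|n_l\|=o(V)$ such pairs. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part (iii) follows from (i) and Theorem~\ref{thm:limit}. If $\bm\beta=\bm0$, then $M_v$ depends only on the slot of $v$, so $\nu_L=0$. Assume from now on that $\bm\beta\ne\bm0$.

Fix a window length $m\ge h_0$, to be chosen in Step~6, and take $V>2m$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $V\to\infty$. They may depend on $m$, the judge and the squares, but are uniform in $\bm\theta$, $a$ and $b$. Constants in $\lesssim$ and $\gtrsim$ do not depend on $m$.

\medskip\noindent\emph{Step 1: decomposition of a finite window.}
For $v\in\{a,b\}$, let $\bar q_v$ and $s_v^2$ be the mean and variance of $q_w$ over $w\ne v$. Put
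\[
\omega^2=\sum_{v\in\{a,b\}}\sigma'(\theta_v)^2s_v^2,\qquad
e_v(w)=\sigma'(\theta_v)\,(|q_w-\bar q_v|+s_v)\quad(w\ne v).
\]
Then
\begin{equation}\label{eq:env}
\sum_{w\ne v}e_v(w)^2\le4V\omega^2,\qquad\max_{w\ne v}e_v(w)\le2\sqrt V\,\omega .
\end{equation}
Let $f_v(w_1,\dots,w_m)$ be $G_{m+1}(\theta_v;\theta_{w_1},\dots,\theta_{w_m})$ minus its mean under independent uniform draws from the items other than $v$. Its orthogonal Hoeffding decomposition under this law is
\[
f_v=\sum_{\emptyset\ne S\subseteq\{1,\dots,m\}}f_{v,S},\qquad
f_{v,S}=\prod_{h\in S}(1-\E_h)\prod_{h\notin S}\E_h\,f_v,
\]
where $\E_h$ averages over $w_h$. Each kernel $f_{v,S}$ sums to zero over the items other than $v$ in any one of its arguments. By Lemma~\ref{lem:decay}(a),
\begin{equation}\label{eq:kernel}
|f_{v,S}|=O(e_v(w_h))\quad\text{for each }h\in S .
\end{equation}
Let $\lambda$ be the sum of $\E f_{v,S}^2$ over $v\in\{a,b\}$ and $|S|=1$, under independent draws. Let $\iota$ be the same sum over $|S|\ge2$. By Lemma~\ref{lem:decay}(c), $f_{v,\{h_0\}}$ is a monotone function of $q_w$ with absolute slope $\gtrsim\sigma'(\theta_v)$. This, and Lemma~\ref{lem:decay}(a) with Minkowski's inequality, give
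\begin{equation}\label{eq:lambda}
\omega^2\lesssim\lambda\le\lambda+\iota\lesssim\omega^2 .
\end{equation}
We will show that $\nu_R$ is at least about $\lambda+\iota$, while $\nu_L$ is at most about $\iota$.

\medskip\noindent\emph{Step 2: products under sampling without replacement.}
Let $v,v'\in\{a,b\}$, possibly equal, and arrange the items outside $\{v,v'\}$ uniformly on a set of sites. Let $I$ and $I'$ each be a tuple of distinct sites, with lengths $|S|$ and $|S'|$. Write $W_I$ and $W_{I'}$ for the items on them. We claim that
\begin{equation}\label{eq:prod}
\E[f_{v,S}(W_I)f_{v',S'}(W_{I'})]=
\begin{cases}
O(\omega^2)&\text{always},\\
O(V^{-1/2}\omega^2)&\text{if $I\ne I'$ as sets},\\
O(V^{-3/2}\omega^2)&\text{if $I\cap I'=\emptyset$ and $|S|,|S'|\ge2$}.
\end{cases}
\end{equation}
The first line follows from \eqref{eq:env}, \eqref{eq:kernel} and Cauchy--Schwarz.

For the others, suppose a variable $W_i$ occurs in exactly one argument of the product, and condition on the remaining variables. The zero-sum property turns the sum over available values of $W_i$ into minus the sum over unavailable ones. The expectation becomes $O(1/V)$ times a sum of at most $2m$ similar expectations. In each, $W_i$ is replaced by another variable or by a fixed item, namely the other member of $\{v,v'\}$.

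If $I\ne I'$ as sets, this elimination can be done once. In the third case there are at least four variables, each occurring once. One elimination removes a variable and duplicates at most one other, so a second elimination is possible in every resulting term. In both cases some kernel still has a random argument at the end. By \eqref{eq:env} and \eqref{eq:kernel}, that kernel has mean absolute value $O(\omega)$, and the other is bounded by $O(\sqrt V\omega)$. This proves \eqref{eq:prod}.

\medskip\noindent\emph{Step 3: the window term under the shuffle.}
For an order $\pi$, let $Q_v(\pi)$ be $f_v$ evaluated at the $m$ cyclic predecessors of $v$, and put $Q=Q_a-Q_b$. These predecessors are a sample without replacement from the other items. An independent sample has a tie with probability $O(1/V)$, and given a tie each coordinate is still uniform. By \eqref{eq:kernel}, therefore,
\[
\E Q_v=O(\omega/V),\qquad \E Q_a^2+\E Q_b^2=\lambda+\iota+O(\omega^2/V).
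\]
For the cross term, condition on the slots of $a$ and $b$. If their cyclic distance exceeds $m$, the two windows are disjoint and contain neither item. Then \eqref{eq:prod} bounds the conditional mean of $Q_aQ_b$ by $O(V^{-1/2}\omega^2)$. The other case has probability $O(1/V)$. In it one window still contains neither item, so the conditional mean is $O(\sqrt V\omega^2)$ by \eqref{eq:env}. Thus
\begin{equation}\label{eq:QR}
\Var Q=\lambda+\iota+o(\omega^2).
\end{equation}

\medskip\noindent\emph{Step 4: the window term under the square.}
Index the rows by the slot $j$ of $v$. The block total of $Q_v$ is
\[
\sum_{j,S}f_{v,S}(W_{I_v(j,S)}),\qquad I_v(j,S)=(y_v+\xi_j(h))_{h\in S}.
\]
Split it as $L_v+U_v$, according to whether $|S|=1$ or $|S|\ge2$. By the zero-sum property,
\[
L_v=\sum_{h\le m}\sum_{d\ne0}(n_h(d)-1)f_{v,\{h\}}(W_{y_v+d}).
\]
By (L1), $\sum_{d\ne0}(n_h(d)-1)^2=\|n_h\|^2-V-1=o(V)$ for $h\le m$. Lemmas~\ref{lem:decay}(a) and~\ref{lem:poincare} now give $\Var L_v=o(V\omega^2)$.

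Expand $\E U_v^2$ over pairs of terms. As in Step~3, the diagonal terms for $v=a,b$ total $V\iota+O(\omega^2)$. By (L2), $o(V)$ other pairs have the same set of sites. The number of pairs with intersecting sets is $O(\sum_{h,l\le m}\|n_h\|\|n_l\|)=O(V)$, and there are $O(V^2)$ pairs in all. The three lines of \eqref{eq:prod} give
\[
\E U_a^2+\E U_b^2=V\iota+o(V\omega^2).
\]

For $\E U_aU_b$, condition on $y_a$ and on $y=y_b-y_a$, which is uniform on the nonzero residues. The number of terms of $U_a$ that use site $y_b$ is $O(\sum_{h\le m}n_h(y))$. Each has another, random, argument, so its conditional $L^2$ norm is $O(\omega)$. Since $\E n_h(y)^2=O(1)$, their sum has $L^2$ norm $O(\omega)$. Delete these terms, and likewise the terms of $U_b$ that use $y_a$. This changes $\E U_aU_b$ by $O(\sqrt V\omega^2)$, and \eqref{eq:prod} applies to all remaining pairs.

Given tuples $I_a(j,S)$ and $I_b(j',S')$ intersect for at most $m^2$ values of $y$. So on average $O(V)$ pairs intersect. If the tuples are equal as sets, then
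\[
x_{j-h}-x_{j-h'}=x_{j'-l}-x_{j'-l'}
\]
for some $h\ne h'$ and $l\ne l'$, all at most $m$. For given lags, this equation has at most $\|n_{|h-h'|}\|\,\|n_{|l-l'|}\|=O(V)$ solutions $(j,j')$. Each gives equal sets for $O(1)$ values of $y$, so on average $O(1)$ pairs are equal. By \eqref{eq:prod}, $\E U_aU_b=O(\sqrt V\omega^2)$. Altogether,
\begin{equation}\label{eq:QL}
\frac1V\Var\Big[\sum_{\text{rows}}Q\Big]\le\iota+o(\omega^2).
\end{equation}

\medskip\noindent\emph{Step 5: the remainder.}
Let $R_v=M_v-Q_v$, and put $\varepsilon_m=\sum_{h\ge1}h^4\rho^{\max(h,m)}$, which tends to zero as $m\to\infty$. Suppose $v$ is in slot $j$. By Lemma~\ref{lem:decay}(a) and (b), the absolute derivative of $R_v$ in the value $q$ at cyclic lag $h$ is
\[
\lesssim\sigma'(\theta_v)\rho^{\max(h,m)}\quad\text{if }j>m,
\qquad
\lesssim\sigma'(\theta_v)\rho^h\quad\text{if }j\le m .
\]
For large $V$, (L1) gives $\|n_h\|\le h^4\sqrt{2V}$ for all $h$. The derivative bounds of the block total of $R_v$, one for each symbol, thus form a vector of Euclidean norm $\lesssim\sigma'(\theta_v)(\varepsilon_m\sqrt V+m)$. Lemma~\ref{lem:poincare} gives
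\begin{equation}\label{eq:RL}
\Big(\frac1V\Var\Big[\sum_{\text{rows}}R_v\Big]\Big)^{1/2}\lesssim(\varepsilon_m+m/\sqrt V)\,\omega .
\end{equation}

For the shuffle, let $\bar R_v$ be $R_v$ with the value of every other item replaced by $\bar q_v$, keeping the centering constant of $f_v$ fixed. This is a function of the slot of $v$ alone. Minkowski's inequality, applied given that slot, yields
\begin{equation}\label{eq:RR}
\{\E(R_v-\bar R_v)^2\}^{1/2}\lesssim(\varepsilon_m+\sqrt{m/V})\,\omega .
\end{equation}
The function $Q$ is unchanged by a cyclic rotation of the order. It is therefore independent of the slot of $a$, and separately of the slot of $b$. So it is uncorrelated with $\bar R_a-\bar R_b$, and
\begin{equation}\label{eq:orth}
\Var(Q+\bar R_a-\bar R_b)\ge\Var Q .
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
Combine \eqref{eq:QR}--\eqref{eq:orth} using the triangle inequality for standard deviations. For a constant $c_3$ depending only on the judge,
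\[
\sqrt{\nu_R}\ge\sqrt{\lambda+\iota}-(c_3\varepsilon_m+o(1))\,\omega,
\qquad
\sqrt{\nu_L}\le\sqrt\iota+(c_3\varepsilon_m+o(1))\,\omega .
\]
By \eqref{eq:lambda}, $\sqrt{\lambda+\iota}-\sqrt\iota\ge c_4\omega$, with $c_4>0$ independent of $m$. Choose $m$ with $c_3\varepsilon_m\le c_4/8$. Then choose $V_0$ so that both $o(1)$ terms are at most $c_4/8$ for $V\ge V_0$. We obtain
\[
\sqrt{\nu_R}-\sqrt{\nu_L}\ge c_4\omega/2,\qquad\sqrt{\nu_L}\lesssim\omega .
\]
These inequalities give (i). They also give (ii), because for $V\ge3$ we have $\omega=0$ only when all qualities are equal. \qed

\subsection{Proof of Proposition~\ref{prop:attain}}

(i) Suppose the bound is attained. Attach qualities to the symbols so that two of them, $a$ and $b$, are the leaders. The block totals of $M_a$ and $M_b$ must agree, since their difference has mean and variance zero under random assignment.

Take $K=1$, $\beta_1=1$ and $\sigma_b=0$, and put $A_w=\sigma(\theta_w+1)-\sigma(\theta_w)$. In a slot after the first, the expected rating of $w$ is $\sigma(\theta_w)$ plus $A_w$ times the preceding expected rating. This is the affine recurrence used by Li and Ding. Changing $\gamma$ from $0$ to $1$ therefore adds $A_a\prod_{w\in S}A_w$ to $M_a$, where $S$ is the set of symbols before $a$. Let $n(S,a)$ count the rows in which this set is $S$. Then
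\[
\sum_Sn(S,a)\,A_a\prod_{w\in S}A_w=\sum_Sn(S,b)\,A_b\prod_{w\in S}A_w .
\]
The common value $A_a=A_b$ and the other $A_w$ range over a set with nonempty interior in $\mathbb R^{V-1}$. Comparing coefficients gives $n(S,a)=n(S,b)$ whenever $a,b\notin S$.

The number of rows that begin with a nonempty proper subset $S$, in any order, equals both $\sum_{a\in S}n(S\setminus\{a\},a)$ and $\sum_{a\notin S}n(S,a)$. Starting from $n(\emptyset,a)=B/V$, induction gives
\[
n(S,a)=\frac{B}{V\binom{V-1}{|S|}} .
\]
These are positive integers, so $B\ge V\max_i\binom{V-1}i\ge2^{V-1}$.

(ii) The pilot averages of the leaders differ by $O_p(N^{-1/4})$. By Proposition~\ref{prop:order}, the other averages have strictly smaller limits. So the contenders are exactly the leaders with probability tending to one. On that event, the second stage is a block design with $B=r$ and $N-o(N)$ batches. Its orders are uniform, and its law is invariant under relabeling the leaders. At $\bm\theta^*$, all rows of a block have the same sequence of qualities, and each leader visits each of the $r$ slots once. Hence $\nu_\D=0$, and Theorem~\ref{thm:limit} applies. \qed

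\section{Proof for Section~\ref{sec:group}}
\label{app:group}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
By the law of large numbers, $\widehat\Delta$ converges to the difference between the group means of $F_v$. By Lemma~\ref{lem:decay}(d), the absolute values of all partial derivatives of $F_v$ of orders one to four have sum $\lesssim\sum_h(h+1)^4\rho^h\lesssim1$. The cubic Taylor polynomial of $F_v$ at $\mu\bm1$ therefore has error $\lesssim\varrho^4$.

Put $z_w=\theta_w-\mu$ and $\Sigma_i=\sum_wz_w^i$. The polynomial is symmetric in $(z_w)_{w\ne v}$, and its coefficients are the same for every $v$. By this symmetry and the derivative bound, any monomial involving an item other than $v$ has coefficient $\lesssim1/V$ in absolute value. The sum of all monomials of one type is a polynomial in $z_v$ and the power sums of $(z_w)_{w\ne v}$, with coefficients that do not depend on $V$. These power sums are $-z_v$, $\Sigma_2-z_v^2$ and $\Sigma_3-z_v^3$. The Taylor polynomial thus has the form
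\[
\alpha_0+\alpha_2\Sigma_2+\alpha_3\Sigma_3+g_1z_v+\tfrac12g_2z_v^2+\tfrac16g_3z_v^3+\alpha z_v\Sigma_2,
\qquad|\alpha|\lesssim1/V .
\]
The first three terms cancel between the groups. The last contributes $\alpha\delta\Sigma_2$, which is $\lesssim|\delta|\varrho^2$ in absolute value. This proves the expansion. Theorem~\ref{thm:limit}(i) at the flat baseline shows that $g_1=g>0$.

The coefficient $g_2$ equals $\partial^2F_v/\partial\theta_v^2$ plus a fixed linear combination of second derivatives that involve other items, all evaluated at $\mu\bm1$. It is real analytic in $\mu$, because $F_v$ is an average of polynomials in sigmoids, and $\sigma$ is bounded and holomorphic on $|\operatorname{Im}z|<\pi/2$.

Now let $\mu\to-\infty$, and use $|\sigma^{(i)}(z)|\le e^z$ for $i=0,1,2$. By \eqref{eq:product}, the derivatives involving other items are $O(e^{2\mu})$. By dominated convergence,
\[
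e^{-\mu}\frac{\partial^2F_v}{\partial\theta_v^2}=e^{-\mu}\E\sigma''(\mu+C_{(v)})\longrightarrow\frac{V-1+e^\gamma}V\,\E e^u>0 .
\]
So $g_2$ is not identically zero, and its zeros are isolated.
\end{proof}

\end{document}
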